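# Arranging the strata in quasi-Monte Carlo with a categorical variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized quasi-Monte Carlo sampling of a mixture with $L$ strata. One component of a scrambled base 2 net selects the stratum, and each stratum owns one dyadic interval. We ask how those intervals should be arranged when the integrands have a part in common. Suppose that within-stratum variances obey a bound with rate $n^{-\rho}$. For any mixture weights and any proposed sampling fractions that are powers of two, we construct an arrangement that leaves every stratum at least half of its points. For $n\ge16L$, it makes the variance due to the common part $O(n^{-\rho})$ uniformly in $L$ when $1\le\rho<3$, and $O(n^{-3}\log L)$ when $\rho=3$. The arrangement depends on neither $\rho$ nor the integrands. When the rate is exact, the logarithm is necessary for some weights, while independent sampling of equally weighted strata costs a factor of at least $L^{\rho-1}$. We also find the sharp order in $L$ when the common part combines $q$ functions with known coefficients.

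## 1 Introduction

We consider randomized quasi-Monte Carlo (RQMC) estimation of
$$\mu=\sum_{\ell=1}^L\alpha_\ell\int_{[0,1]^s}h_\ell(\boldsymbol u)\,\mathrm d\boldsymbol u,$$
where the $L\ge2$ weights $\alpha_\ell>0$ sum to one. Ho, Owen and Pan (2026) sample such a mixture with one scrambled net of $n$ points in $[0,1]^{s+1}$. A point goes to stratum $\ell$ when its first component lands in an interval of length $\beta_\ell$. Making those intervals dyadic gives each stratum a net of its own, and preserves the $O(n^{-3+\epsilon})$ variance available for smooth integrands.

Their design criteria involve only the lengths of the intervals. We ask what can be gained by also choosing where each interval goes. This matters when the $h_\ell$ resemble each other, as they should when the strata are scenarios for one system. Write $h_\ell=f+g_\ell$ with small $g_\ell$, and suppose that $N$ points integrate $f$ with variance $N^{-3}$. With equal weights and independently sampled strata, $f$ contributes a variance of at least $L^2n^{-3}$. The whole net could have integrated $f$ with variance $n^{-3}$. How much of that factor $L^2$ can be recovered for arbitrary weights?

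The answer is all of it but a factor of order $\log L$, and for some weights no arrangement does better. This is achieved without taking more than half of the points away from any stratum, so the error from the $g_\ell$ stays under control. Some change in the sampling fractions is necessary. If we insist on the fractions that are optimal for independent sampling, then every ordering can leave a factor of order $L^{3/2}$.

Section 2 gives notation and our variance assumption. Section 3 finds the covariances among stratum means, and shows that for Sobol' points they can raise the variance by at most a factor independent of $L$. Section 4 has the main results, which are matching upper and lower bounds for the best arrangement. Section 5 has examples and Section 6 discusses limitations. The proofs are in the appendix.

The closest earlier work is that of Ho et al. (2026). They give one criterion for uncorrelated stratum means and another for perfectly correlated ones. They also argue informally that similar integrands should produce negative correlations. Sliced Latin hypercubes (Qian 2012; Kong, Ai and Tsui 2018) were designed to exploit similarity among several integrands, using one dimensional stratification.

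Sorting states before matching them to RQMC points is the basis of array-RQMC (L'Ecuyer, Lécot and Tuffin 2008) and sequential quasi-Monte Carlo (Gerber and Chopin 2015). Li, Wang, Deng and Liu (2022) bound the variance of sorted resampling, with exponent $1+2/q$ in dimension $q\ge2$ and exponent $2$ in dimension one. Our construction for $q\ge2$ borrows the Hilbert sort from this literature. For $q=1$ we need exponent $3$, which sorting does not supply. The main new step is a pairing lemma that reaches this exponent by setting a few strata aside. It builds a tree from the leaves up, as in Huffman (1952), using a stopping rule in the style of the Calderón–Zygmund decomposition. The tools in Section 3 adapt the multiresolution analysis of Owen (1997) and a result of Pan and Owen (2023).

## 2 Background

We use $|\cdot|$ for the Euclidean norm of a vector, the length of an interval and the length of a binary word.

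### 2.1 Arrangements

Let $n=2^m$. The points $(v_i,\boldsymbol u_i)\in[0,1)^{1+s}$, $i=1,\dots,n$, are a nested uniform scramble (Owen 1995) of a $(t,m,s+1)$-net in base 2. Every dyadic box of volume $2^{t-m}$ then holds $2^t$ points. We assume that each interval $[(k-1)/n,k/n)$ holds one $v_i$, as is true for Sobol' points.

For a binary word $w$, let $I_w$ be the dyadic interval of numbers whose expansion begins with $w$. Its halves are $I_{w0}$ and $I_{w1}$. An *arrangement* is a partition of $[0,1)$ into intervals $I_{w(1)},\dots,I_{w(L)}$, one per stratum. Its sampling fractions are $\beta_\ell=2^{-\kappa_\ell}$ with $\kappa_\ell=|w(\ell)|$. The words $w(\ell)$ are the leaves of a binary tree, and we call their proper prefixes *internal nodes*.

For $|w|\le m$ and $h\in L^2[0,1]^s$, let $Q_w(h)$ be the average of $h(\boldsymbol u_i)$ over the points with $v_i\in I_w$. When every $\kappa_\ell\le m$, an unbiased estimate of $\mu$ is
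$$\hat\mu=\sum_{\ell=1}^L\alpha_\ell\hat\mu_\ell,\qquad \hat\mu_\ell=Q_{w(\ell)}(h_\ell).$$

### 2.2 Within-stratum variances

The covariance of $Q_w(h)$ and $Q_w(g)$ depends on $w$ only through $r=|w|$, as shown in Appendix A.1. We write it as $V_r(h,g)$ and put $V_r(h)=V_r(h,h)$. Sampling the strata independently, with the same sample sizes, would give variance
$$V_{\rm ind}=\sum_{\ell=1}^L\alpha_\ell^2V_{\kappa_\ell}(h_\ell).$$

Some of our results assume a rate $\rho\ge1$, in the sense that
$$V_r(h)\le\|h\|^2(n2^{-r})^{-\rho},\qquad 0\le r\le m,\quad h\in\mathcal H.\tag{1}$$
Here $\mathcal H\subseteq L^2$ is a linear space containing the functions under discussion, and $\|\cdot\|^2$ is a nonnegative quadratic form on it. For smooth integrands, (1) holds with $\rho=3$. In that case $\|h\|^2$ is $O((\log n)^{s-1})$ times a sum of squared $L^2$ norms of mixed partial derivatives (Dick and Pillichshammer 2010, Chapter 13).

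We call the rate *exact* if equality holds in (1). This corresponds to the working model of Ho et al. (2026). For a $(0,m,2)$-net and affine $h$, the rate $\rho=3$ is exact with $\|h\|^2=\int h'^2/12$. For continuously differentiable $h$, that equality holds asymptotically as $n\to\infty$ with $r$ fixed.

## 3 Correlations among the strata

Let $H_w$ be the sum of $\alpha_\ell h_\ell$ over the strata whose intervals lie in $I_w$.

**Proposition 1.** *Let $h_1,\dots,h_L\in L^2$. Each form $V_{r+1}-V_r$ is nonnegative, and*
$$\operatorname{Var}(\hat\mu)=V_0(H_\varnothing)+\sum_{w\ \rm internal}\bigl(V_{|w|+1}-V_{|w|}\bigr)(H_{w0}-H_{w1}).\tag{2}$$
*If $k\ne\ell$ and the longest common prefix of $w(k)$ and $w(\ell)$ has length $r$, then*
$$\operatorname{Cov}(\hat\mu_k,\hat\mu_\ell)=2V_r(h_k,h_\ell)-V_{r+1}(h_k,h_\ell).\tag{3}$$

*Proof.* See Appendix A.1.

By (3), two strata with the same integrand are negatively correlated precisely when doubling the sample size, at the scale where they separate, more than halves the variance. Positive correlations can occur too, but their total effect is limited.

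**Proposition 2.** *The following hold for every arrangement and all weights.*

*(a) Under (1), $\operatorname{Var}(\hat\mu)\le2\sum_\ell\alpha_\ell^2\|h_\ell\|^2(n\beta_\ell)^{-\rho}$.*

*(b) If the rate is exact, then $\operatorname{Var}(\hat\mu)\le(2-2^{1-\rho})V_{\rm ind}$, and this constant is attained.*

*(c) If the net is given by generator matrices over $\mathbb F_2$, as Sobol' nets are, then $\operatorname{Var}(\hat\mu)\le2^{t+s}V_{\rm ind}$ for all $h_\ell\in L^2$.*

*Proof.* See Appendix A.2.

The sum in part (a) is the zero correlation criterion of Ho et al. (2026), with variance constants $\|h_\ell\|^2$. Doubling it therefore gives a true upper bound. The bound based on unit correlations can be $L$ times that sum.

## 4 Choosing the arrangement

We now suppose that
$$h_\ell=\sum_{k=1}^qc_{\ell k}f_k+g_\ell,\tag{4}$$
where the vectors $c_\ell\in\mathbb R^q$ are known and the functions $f_k$ and $g_\ell$ are not. The main case has $q=1$ and every $c_\ell=1$, so that only the weights need to be known. Another has $c_\ell\propto(1,\theta_\ell)$, for integrands that are nearly linear in a stratum parameter $\theta_\ell$.

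Put $a_\ell=\alpha_\ell c_\ell$, scaled so that $\sum_\ell|a_\ell|=1$. Let $A_w$ be the sum of $a_\ell$ over the strata in $I_w$. The *imbalance* at depth $r$ is
$$D_r=\sum_{w\ {\rm internal},\ |w|=r}|A_{w0}-A_{w1}|^2 .$$
If the rate is exact, the $f_k$ are orthonormal for $\|\cdot\|$, and all $g_\ell=0$, then (2) gives $\operatorname{Var}(\hat\mu)=F_\rho\,n^{-\rho}$, where
$$F_\rho=|A_\varnothing|^2+(2^\rho-1)\sum_{r\ge0}2^{\rho r}D_r.\tag{5}$$
The corresponding factor for independent sampling is $\sum_\ell|a_\ell|^2\beta_\ell^{-\rho}$. By convexity, that is at least $L^{\rho-1}$ when every $|a_\ell|=1/L$.

### 4.1 A balanced arrangement

Let $\beta^0_1,\dots,\beta^0_L$ be any negative powers of two that sum to one. They might come from the forward allocation algorithm of Ho et al. (2026). Our main result is that halving them leaves enough room to balance the tree at all depths at once.

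**Proposition 3.** *For each $q\ge1$ there is a constant $C_q$ with the following property. For any $L\ge2$, any $a_\ell\in\mathbb R^q$ with $\sum_\ell|a_\ell|=1$, and any such $\beta^0$, there is an arrangement with*
$$\beta_\ell\ge\max\Bigl(\frac{\beta_\ell^0}2,\frac1{16L}\Bigr)\ \text{ for all }\ell,\qquad D_r\le C_q\,2^{-(1+2/q)r}\ \text{ for all }r\ge0.$$

*Proof.* See Appendix A.3.

In particular, every probability vector has a binary tree whose squared differences between sibling weights total $O(8^{-r})$ at depth $r$, with an absolute constant. To state the consequence for RQMC, let
$$\Lambda_{q,\rho}(L)=\begin{cases}1,&\rho<1+2/q,\\ \log L,&\rho=1+2/q,\\ L^{\rho-1-2/q},&\rho>1+2/q.\end{cases}$$

**Proposition 4.** *Use the arrangement of Proposition 3 with $n\ge16L$. If (4) holds with $f_k,g_\ell\in\mathcal H$, and (1) holds for some $\rho\ge1$, then*
$$\operatorname{Var}(\hat\mu)\le C_{q,\rho}\frac{\Lambda_{q,\rho}(L)}{n^\rho}\sum_{k=1}^q\|f_k\|^2+2^{\rho+2}\sum_{\ell=1}^L\frac{\alpha_\ell^2\|g_\ell\|^2}{(n\beta_\ell^0)^\rho},$$
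*where $C_{q,\rho}$ depends only on $q$ and $\rho$.*

*Proof.* See Appendix A.4.

The second term is a multiple of the usual allocation criterion, applied only to the departures $g_\ell$. For instance, take equal weights, nearly equal $\beta^0_\ell$, $\rho=3$, and $h_\ell=f+g_\ell$ with $\|f\|=1$ and $\|g_\ell\|\le\delta$. The variance is then $O\bigl((\log L+\delta^2L^2)n^{-3}\bigr)$. The construction does not use $\rho$, so one arrangement serves for all rates.

### 4.2 Optimality

The next bound covers all arrangements, with no constraint on their sampling fractions.

**Proposition 5.** *Let $q\ge1$, $\rho>1$ and $L\ge32^q$. There are $a_\ell\in(0,\infty)^q$ with $\sum_\ell|a_\ell|=1$ for which every arrangement has*
$$F_\rho\ge c_{q,\rho}\,\Lambda_{q,\rho}(L),$$
*where $c_{q,\rho}>0$ depends only on $q$ and $\rho$. For $q=1$ one may take $a_\ell=\alpha_\ell\propto L+\ell-1$.*

*Proof.* See Appendix A.5.

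Combining Propositions 3 and 5 with (5), we find for $\rho>1$ that
$$\sup_{a_1,\dots,a_L}\ \min_{\rm arrangements}F_\rho\asymp\Lambda_{q,\rho}(L)\qquad\text{as }L\to\infty.$$
The logarithm appears in an actual variance. Take $h_\ell(u)=u$, a $(0,m,2)$-net with $n\ge16L$, and $\alpha_\ell\propto L+\ell-1$. Then the best arrangement has variance of exact order $n^{-3}\log L$.

## 5 Some examples

These are calculations from (5), for identical integrands and an exact rate.

First take $\rho=3$ and $L=2^k+1$ equal weights. The most nearly equal dyadic allocation gives $2^{-k-1}$ to two strata and $2^{-k}$ to the others. In any order, $D_r=L^{-2}$ for $r<k$ and $D_k=0$, so $F_3=1+(8^k-1)/L^2$. We could instead give half of the points to one stratum and divide the rest equally. Then only $D_0$ is nonzero and $F_3<8$. For $L=129$ the factors are as follows.

| Method | Factor multiplying $n^{-3}$ |
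|---|---:|
| Nearly equal fractions, independent strata | 18,021 |
| Nearly equal fractions, one net | 127.0 |
| One stratum set aside, one net | 7.8 |

Next take $\beta_1=2^{-k}$, with $4^k-2^k$ other strata having $\beta_\ell=4^{-k}$, and let $\alpha_\ell\propto\beta_\ell^2$. These fractions are exactly optimal for independent sampling at $\rho=3$. Here $\alpha_1>1/2$, and in any order the sibling of the first interval has weight $2^{-k}\alpha_1$. Therefore $D_{k-1}\ge1/16$, and
$$F_3\ge\frac7{16}\,8^{k-1}\ge\frac{L^{3/2}}{19}.$$
Proposition 3 brings this down to $O(\log L)$ while at most halving any fraction.

Finally, consider the weights in the two examples of Ho et al. (2026). Their toy example has $\alpha=(0.5,0.44,0.01,\dots,0.01)$. With $\rho=3$ and $\beta=(4,4,2,2,1,1,1,1)/16$ in that order, the factor is $30.1$ for independent strata and $6.6$ for one net. Their flood example has $\alpha=(0.95,0.02,0.02,0.01)$. With $\rho=2$ and $\beta=(4,2,1,1)/8$, the factors are $3.65$ and $3.44$. Their integrands are not identical across strata, so the comparison is only qualitative. It agrees with their finding that a single net helped in the first example and made little difference in the second.

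## 6 Discussion

The benefit from sharing one net is governed by how well sibling intervals balance each other, especially deep in the tree. We have found the best balance that can be guaranteed for arbitrary weights, up to a constant factor.

The constant $C_1$ that our proof delivers is very large, and we make no claim that the construction is competitive for small $L$. There, one can evaluate (5) for candidate arrangements and choose the best. Proposition 2 limits the harm from correlations if the integrands turn out to be dissimilar.

Our lower bound concerns estimates that give each stratum one dyadic interval. It does not cover control variates or unequal weights within a stratum. Nor does it cover proportional allocation with non-dyadic weights. That choice integrates an identical common part at no extra cost, but it generally gives up the $O(n^{-3+\epsilon})$ rate for the rest.

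## A Proofs

### A.1 Proof of Proposition 1: covariances

The scramble of the first component is a uniformly distributed automorphism of the binary tree, independent of the other scrambles. Exchanging the two halves of any $I_w$ therefore leaves the distribution of the point set unchanged. Such exchanges can carry a word to any other word of the same length, so $V_r$ is well defined.

For $|w|<m$ let $R_w=(Q_{w0}-Q_{w1})/2$, so that $Q_{w0}=Q_w+R_w$ and $Q_{w1}=Q_w-R_w$. The exchange at $w$ negates $R_w$. It fixes $Q_\varnothing$, $Q_w$, and every $R_{w'}$ with $w'\ne w$ and $|w'|\le|w|$. Hence $Q_\varnothing$ and the various $R_w$ are uncorrelated, whichever functions they are applied to. Also $R_w$ is uncorrelated with $Q_w$, so the covariance form of $R_w$ is $V_{|w|+1}-V_{|w|}$. That form is thus nonnegative.

At each internal node,
$$Q_{w0}(H_{w0})+Q_{w1}(H_{w1})=Q_w(H_w)+R_w(H_{w0}-H_{w1}).$$
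Applying this from the leaves to the root gives $\hat\mu=Q_\varnothing(H_\varnothing)+\sum_wR_w(H_{w0}-H_{w1})$, which proves (2).

For (3), let $w$ be the longest common prefix. Then $Q_{w(k)}$ and $Q_{w(\ell)}$ equal $Q_w\pm R_w$ and $Q_w\mp R_w$, plus terms $\pm R_{w'}$ from disjoint sets of deeper nodes. Their covariance form is $V_r-(V_{r+1}-V_r)$. ∎

### A.2 Proof of Proposition 2: limited harm from correlation

Suppose that nonnegative quadratic forms $U_0,\dots,U_{m-1}$ satisfy
$$V_0\le U_0,\qquad V_{r+1}-V_r\le U_r,\qquad 2U_{r-1}\le U_r.$$
By (2) and the parallelogram law,
$$\operatorname{Var}(\hat\mu)\le U_0(H_\varnothing)+\sum_{w\ \rm internal}\bigl[2U_{|w|}(H_{w0})+2U_{|w|}(H_{w1})-U_{|w|}(H_w)\bigr].$$
The terms in $H_\varnothing$ cancel. An internal node of depth $r\ge1$ contributes $(2U_{r-1}-U_r)(H_w)\le0$. Keeping only the leaves,
$$\operatorname{Var}(\hat\mu)\le2\sum_\ell\alpha_\ell^2U_{\kappa_\ell-1}(h_\ell).\tag{6}$$

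Part (a) follows with $U_r(h)=\|h\|^2(n2^{-r-1})^{-\rho}$. Part (b) follows with $U_r=(2^\rho-1)V_r$. Equality holds in (b) when two sibling leaves have $\alpha_kh_k=-\alpha_\ell h_\ell$ and the other integrands vanish.

For (c) we use the variance formula of Owen (1997). A nested uniform scramble of any $N$ points $\boldsymbol x_i$ gives variance $N^{-1}\sum_{S,\boldsymbol k}\Gamma_{S,\boldsymbol k}\,\sigma^2_{S,\boldsymbol k}(h)$. The sum is over nonempty $S\subseteq\{1,\dots,s\}$ and integers $k_j\ge0$ for $j\in S$. The $\sigma^2_{S,\boldsymbol k}(h)$ are the squared norms of orthogonal Haar components of $h$, and
$$\Gamma_{S,\boldsymbol k}=\frac1N\sum_{i,i'}\prod_{j\in S}e_{ii'j}.$$
Here $e_{ii'j}$ is $1$, $-1$ or $0$ according as $x_{ij}$ and $x_{i'j}$ share more than, exactly, or fewer than $k_j$ leading digits.

The unscrambled points with first component below $2^{-r}$ form a group under digitwise addition modulo 2. Given the scramble of the first component, $Q_w$ with $|w|=r$ uses a scrambled coset of that group. So its coefficient $\Gamma^{(r)}_{S,\boldsymbol k}$ is a character sum over the subgroup with $x_j<2^{-k_j}$ for all $j\in S$. As in Pan and Owen (2023), it equals either zero or the size of that subgroup.

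The net property makes the sum zero if $r+\sum_jk_j+|S|\le m-t$. Otherwise $r+\sum_jk_j\ge m-t-s+1$, and the subgroup has at most $2^{t+s-1}$ elements. Because $V_r\le V_{r+1}$, a coefficient that is nonzero at $r$ is also nonzero at $r+1$. Therefore
$$\tilde V_r(h)=2^{t+s-1}\,2^{r-m}\sum_{S,\boldsymbol k:\ \Gamma^{(r)}_{S,\boldsymbol k}\ne0}\sigma^2_{S,\boldsymbol k}(h)$$
satisfies $V_r\le\tilde V_r\le2^{t+s-1}V_r$ and $2\tilde V_r\le\tilde V_{r+1}$. Taking $U_r=\tilde V_{r+1}$ in (6) proves (c). ∎

### A.3 Proof of Proposition 3: a balanced arrangement

An *item* has a level $j\ge0$, a width $2^{-j}$ and a position $x\in\mathbb R^q$. It stands for a dyadic interval of that width, filled by strata whose $a_\ell$ sum to $2^{-j}x$. Two items of level $j\ge1$ at $x$ and $x'$ can be *merged*. They become the two halves of one item of level $j-1$ at $(x+x')/2$. This adds
$$4^{-j}|x-x'|^2\tag{7}$$
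to the imbalance at depth $j-1$.

**Lemma 1.** *Let $q=1$, and let finitely many items have positions in a half-open interval $I_*$ of length $B$. For any integer $j_0\ge0$, one can discard items of total width at most $32\cdot2^{-j_0}$ and merge the others into items of level at most $j_0$. Merges occur only at levels $j>j_0$, and the pairs merged at level $j$ satisfy*
$$\sum(x-x')^2\le2B^22^{j_0-j}.\tag{8}$$

*Proof.* Items of level at most $j_0$ need no action, so we assume that there are none. Let $J$ be the largest level. All intervals are closed on the left and open on the right. Let $W_j(I)$ be the total width of the original items that have level at least $j$ and position in $I$.

*Cells.* We build a tree of cells $(I,j)$ for levels $j_0\le j\le J$, beginning by testing $(I_*,j_0)$.

- A tested cell is *heavy* if $W_j(I)\ge32\cdot2^{-j}$. Its children are the two halves of $I$ at level $j+1$, and both are tested.
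- Otherwise it is *light*. Let $I'$ be a half of $I$ with the larger $W_j$, and call $I\setminus I'$ its *void*. We discard the original items of level at least $j$ in the void. They have total width below $16\cdot2^{-j}$. We put a *barrier* at each endpoint of $I'$, active at all levels $\ge j$. The only child is an untested *relay* cell $(I',j+1)$, whose only child $(I',j+2)$ is tested.

A barrier at $b$ separates positions $x<b$ from positions $x\ge b$. The cells of level $j$, together with the voids of light cells of level below $j$, partition $I_*$.

A heavy cell passes half of its squared length to the next level. A light cell passes one quarter of it to each of the next two levels. By induction,
$$\sum_{(I,j)\text{ of level }j}|I|^2\le B^22^{j_0-j}.\tag{9}$$

For a tested cell, let $T(I,j)$ be the sum of $2^{-i}$ over the light cells $(\tilde I,i)$ in its subtree, including itself. Then
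$$T(I,j)\le\tfrac43\,2^{-j}.\tag{10}$$
This follows by induction from the bottom. A heavy cell gives at most $2\cdot\frac43 2^{-j-1}$, and a light cell gives at most $2^{-j}+\frac43 2^{-j-2}$.

*Merging.* We process the levels $j=J,J-1,\dots,j_0+1$ in turn. The active barriers cut $I_*$ into blocks. In each block we sort the current items of level $j$, discard the last if their number is odd, and merge consecutive pairs. Discarding a merged item means undoing its merges and discarding its original items. That can only reduce the sums in (8).

The void of a light cell of level $i$ never holds an item of level $\ge i$. Original items of those levels were removed from it. Two items outside it are merged only if they are on the same side of it, because it has an active barrier at one end. Their midpoint is then outside it too. Thus every item processed at level $j$ lies in a cell of level $j$.

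*Heavy cells stay occupied.* Let $(I,j)$ be heavy with $j>j_0$. Items of level at least $j$ in $I$ start with total width at least $32\cdot2^{-j}$. Only light descendants of this cell have voids that meet $I$ or barriers interior to $I$. Write $T=T(I,j)$. Before level $j$ is processed, width can leave $I$ in three ways.

1. The discards from voids remove at most $16T$.
2. At each level $k>j$, each block meeting $I$ loses at most one odd item. The number of those blocks is at most one plus twice the number of light descendants of level $\le k$. Summing the widths $2^{-k}$ gives at most $2^{-j}+4T$.
3. At each level $k>j$, at most two pairs straddle an endpoint of $I$. Each removes at most $2^{-k}$, for a total of at most $2\cdot2^{-j}$.

By (10), the loss is at most $(80/3+3)2^{-j}<32\cdot2^{-j}$. So $I$ holds an item when level $j$ is processed.

The first two counts also apply to the root cell, whether it is heavy or light. They bound the total discarded width by $(80/3+1)2^{-j_0}<32\cdot2^{-j_0}$.

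*Pairs are close.* Suppose that $x<x'$ are merged at level $j$ and lie in different cells of that level. No void of a lower level, light cell or relay cell lies between those two cells, since its barrier would separate $x$ from $x'$. No heavy cell lies between them, since it would hold an item between $x$ and $x'$. The two cells are therefore adjacent.

It follows that the cells cut the segment joining any merged pair into at most two pieces. The squared length of the segment is at most twice the sum of the squared lengths of its pieces. The pieces within one cell $I$ have disjoint interiors, so their squared lengths sum to at most $|I|^2$. Now (8) follows from (9). ∎

We return to Proposition 3. Let $b_\ell$ be the smallest power of two that is at least
$$\max\Bigl(\frac{\beta_\ell^0}2,\frac{|a_\ell|}{16},\frac1{16L}\Bigr).$$
Because $\beta^0_\ell/2$ is already a power of two, $\sum_\ell b_\ell\le\frac12+\frac18+\frac18=\frac34$. Stratum $\ell$ starts as an item of width $b_\ell$ and position $a_\ell/b_\ell\in[-16,16]^q$.

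*Gaps are harmless.* It is enough to give the strata disjoint dyadic intervals of lengths at least $b_\ell$, possibly leaving gaps. Call a dyadic interval *branching* if each of its halves contains a stratum's interval. We will show that the branching intervals of depth $r$ have total imbalance $O(2^{-(1+2/q)r})$, with a constant depending only on $q$.

To close the gaps, contract every node of the tree that has only one occupied child. No stratum's interval shrinks. The branching intervals become the internal nodes, with the same differences $A_{w0}-A_{w1}$ and no greater depth. The final $D_r$ is then at most the sum of the earlier imbalances over depths $\ge r$. That geometric sum has the required order.

*The case $q\ge2$.* Add empty items at position $0$, of the deepest level present, until the total width is one. We merge level by level. When level $j\ge1$ is the deepest remaining one, it has an even number of items, at most $2^j$.

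The Hilbert curve maps $[0,1]$ onto $[0,1]^q$, and the images of $y$ and $y'$ are within distance $2\sqrt{q+3}\,|y-y'|^{1/q}$ (He and Owen 2016). Rescale it to $[-16,16]^q$, sort the items by a preimage $y$ of their position, and merge consecutive pairs. By concavity,
$$\sum|x-x'|^2\le2^{12}(q+3)\sum|y-y'|^{2/q}\le2^{12}(q+3)\,2^{j(1-2/q)}.$$
Together with (7), this gives the required bound. The empty items become gaps.

*The case $q=1$.* We work in rounds $k=0,1,\dots$, starting with all of the strata. Round $k$ applies Lemma 1 with $j_0=8+k$. The resulting items, of level at most $8+k$, are *finished*. The discarded strata have total width at most $2^{-3-k}$. We double their widths, which halves their positions, and pass them to round $k+1$. The process ends, because a stratum can only be discarded while its level exceeds $8+k$.

The finished items have total width at most $\frac34+\sum_{k\ge0}2^{-3-k}=1$. Placing them from left to right in decreasing order of width gives them disjoint dyadic intervals. Each branching interval either comes from a merge or contains two or more finished items.

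Positions in round $k$ have absolute value at most $16\cdot2^{-k}$, so we may use $B=33\cdot2^{-k}$. By (7) and (8), the merges at level $j=r+1$ contribute at most
$$4^{-j}\sum_{k\ge0}2\cdot33^2\,4^{-k}\,2^{8+k-j}=33^2\,2^{7}\,8^{-r}$$
to the imbalance at depth $r$.

A branching interval of the second kind at depth $r$ contains only finished items of level above $r$. If $r\ge8$, then all of their strata entered round $r-7$. The strata entering that round had total width at most $2^{6-r}$ and positions at most $2^{11-r}$ in absolute value. Their $|a_\ell|$ therefore sum to at most $2^{17}4^{-r}$. For $r<8$, the same bound holds because $\sum_\ell|a_\ell|=1$. Intervals of the same depth are disjoint, so together they contribute at most $2^{34}16^{-r}$. Both contributions are $O(8^{-r})$. ∎

### A.4 Proof of Proposition 4: the variance bound

Every $\kappa_\ell\le\log_2(16L)\le m$, so $\hat\mu$ is defined. Write $\hat\mu=X+Y$, where $X$ and $Y$ come from the two terms in (4). Then $\operatorname{Var}(\hat\mu)\le2\operatorname{Var}(X)+2\operatorname{Var}(Y)$.

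For $A\in\mathbb R^q$ we have $\|\sum_kA_kf_k\|^2\le|A|^2\sum_k\|f_k\|^2$. Using $V_{r+1}-V_r\le V_{r+1}$ in (2), and then (1),
$$\operatorname{Var}(X)\le n^{-\rho}\Bigl(1+\sum_{0\le r<\log_2(16L)}2^{\rho(r+1)}D_r\Bigr)\sum_k\|f_k\|^2.$$
By Proposition 3, the factor in parentheses is $O(\Lambda_{q,\rho}(L))$. Proposition 2(a) and $\beta_\ell\ge\beta_\ell^0/2$ give
$$\operatorname{Var}(Y)\le2^{\rho+1}\sum_\ell\alpha_\ell^2\|g_\ell\|^2(n\beta^0_\ell)^{-\rho}.$$
The result follows. ∎

### A.5 Proof of Proposition 5: the lower bound

Let $M=\lceil L^{1/q}\rceil\le2L^{1/q}$, and choose distinct integer points $p_1,\dots,p_L$ in $[M,2M)^q$. Put $a_\ell=p_\ell/\sum_k|p_k|$. Any two of the $|a_\ell|$ have ratio below $2$, so each is below $2/L$.

Fix an arrangement. Let $x(v)$ take the value $x_\ell=a_\ell/\beta_\ell$ on $I_{w(\ell)}$. Let $\bar x_r$ be the function obtained by averaging $x$ over each dyadic interval of length $2^{-r}$. The normalized Haar coefficient of $x$ at an internal node $w$ is $2^{|w|/2}(A_{w0}-A_{w1})$, and at other nodes it is zero. Hence
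$$E_r:=\int_0^1|x-\bar x_r|^2\,\mathrm dv=\sum_{i\ge r}2^iD_i.\tag{11}$$

Suppose that $2^r\le L/32^q$, and put $\varepsilon=2^{-r/q}/(256\sqrt q)$. Say that stratum $\ell$ is *close* to $y$ if $|x_\ell-y|\le\varepsilon|x_\ell|$. Among the strata close to one $y$, the $|x_\ell|$ have ratios at most $(1+\varepsilon)/(1-\varepsilon)\le2$. Their $\beta_\ell$ then have ratios below $4$, and so take at most two values.

Two strata that are close to $y$ and have the same sampling fraction satisfy
$$|p_k-p_\ell|\le\varepsilon(|p_k|+|p_\ell|)\le8\varepsilon\sqrt q\,L^{1/q}=\frac{(L2^{-r})^{1/q}}{32}=:d.$$
Here $d\ge1$. The number of strata close to $y$ is therefore at most $2(1+d)^q\le2(2d)^q\le L2^{-r}/8$.

The function $\bar x_r$ takes at most $2^r$ values. At most $L/8$ strata are close to one of those values, and their $|a_\ell|$ sum to at most $1/4$. The strata with $|x_\ell|<1/2$ have $\sum|a_\ell|=\sum\beta_\ell|x_\ell|\le1/2$. The set $G$ of all remaining strata thus has $\sum_{\ell\in G}|a_\ell|\ge1/4$, and
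$$E_r\ge\sum_{\ell\in G}\beta_\ell\,\varepsilon^2|x_\ell|^2=\varepsilon^2\sum_{\ell\in G}|a_\ell||x_\ell|\ge\frac{\varepsilon^2}8=\frac{2^{-2r/q}}{2^{19}q}.$$

Because $\rho>1$, exchanging the order of summation in (11) gives
$$\sum_{r\ge0}2^{(\rho-1)r}E_r\le\frac1{1-2^{1-\rho}}\sum_{i\ge0}2^{\rho i}D_i.$$
Then by (5),
$$F_\rho\ge\frac{(2^\rho-1)(1-2^{1-\rho})}{2^{19}q}\sum_{0\le r\le\log_2L-5q}2^{(\rho-1-2/q)r}.$$
For $L\ge32^q$, the last sum is at least a positive multiple of $\Lambda_{q,\rho}(L)$, with the multiple depending only on $q$ and $\rho$. ∎
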